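# An Optimal Information Criterion for Inferring Weak Coupling of Chaotic Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Scores for learning the structure of a dynamical network are commonly tested on coupled logistic maps. We determine how weak the coupling in such a network can be before its graph is lost. The subsystems are typical chaotic logistic maps, coupled pairwise with strength $\varepsilon$ along an arbitrary directed graph, and each reports one bit per time step. We prove that the graph can be recovered consistently from one record of length $N$ if and only if $N^2\varepsilon\to\infty$. The threshold is therefore $N^{-2}$, where a regular statistical model would give $N^{-1/2}$. It is attained by an information-theoretic score that uses no knowledge of the maps or the coupling functions. The score separates direct from indirect coupling in the presence of feedback, of hidden common inputs as large as the coupling, and of sensor errors far larger than it. Just above the threshold, where our score recovers every edge, the Bayesian information criterion with fixed embedding dimensions selects the empty graph.

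## 1 Introduction

A *synchronous graph dynamical system* (GDS) consists of maps that interact along the edges of a directed graph, each observed through its own sensor. Cliff, Prokopenko and Fitch [1] posed the *structure learning* problem for these systems. They derived a Bayesian information criterion (BIC) in which the log-likelihood of a graph is a sum of transfer entropies between discretised delay vectors. They did not prove that the criterion selects the true graph, and they left the effect of the coupling strength to future study.

Weak coupling is the natural test of any such criterion. The transfer entropy at a fixed embedding dimension is usually found to be quadratic in the coupling strength $\varepsilon$ [4, 6]. This suggests that $N$ observations resolve a coupling of order $N^{-1/2}$. Deterministic chaos, however, need not give a regular statistical model, and it is unclear whether this limit belongs to the data or to the score.

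In this paper we settle the question for networks of logistic maps, the standard benchmark of the field [3, 5]. We allow any fixed directed graph, including graphs with cycles, and almost every parameter for which a subsystem is mixing. The states are hidden, and the sensor reports only the side of the turning point on which a state lies.

Our main result is that the graph can be recovered exactly when $N^2\varepsilon\to\infty$. Theorem 1 shows that otherwise no method can reliably distinguish the network from an uncoupled one. Theorem 2 gives a score that attains the threshold with no logarithmic loss. The reason is that a subsystem passes within $\sqrt\varepsilon$ of its turning point once in about $\varepsilon^{-1/2}$ steps. Its input then matters as much as its own position, and the chaos writes the outcome into the next $O(\log(1/\varepsilon))$ bits. The score finds these moments by sorting the record, and asks which other subsystems were in unusual states at the time. Finally, we show that the BIC of [1] misses this information.

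## 2 Related Work

Schreiber introduced transfer entropy and computed its quadratic dependence on the coupling in a lattice of tent maps [4]. Cliff et al. turned it into a score for whole networks [1, 2]. Tian et al. report a quadratic law for binary data from a range of systems [6]. Rubido et al. found numerically that weak coupling helps to separate direct from indirect links [7], whereas Smirnov showed that imperfect observation creates spurious transfer entropy [8]. Other approaches use cross-mapping between reconstructed attractors [5] or the propagation of extremes in heavy-tailed series [9]. We know of no earlier proof of a recovery threshold for networks of deterministic chaotic maps.

For a single hyperbolic system, McGoff et al. proved that maximum likelihood is consistent [10]. The closest precursor of our exponent is the work of Hung [11]. He recognised that folding makes a few stretches of an orbit very informative, and reported accuracies of order $N^{-2}$ for the parameter of one map. The time scale $\varepsilon^{-1/2}$ appears in the shadowing experiments of Hammel et al. [12]; see also [13]. Estimating the parameter of one map from the order of its symbol sequences is also a known technique [14]. We use this order to select times, and we infer the graph from the other subsystems at those times.

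The main obstacle is that the ergodic theory of weakly coupled maps, as in [15], relies on uniform expansion. We know of no counterpart for logistic maps with feedback. We therefore analyse the network directly, up to times slightly beyond $\varepsilon^{-1/2}$. Section 5.1 adapts the binding argument of Benedicks and Carleson [16], used for perturbed orbits in [17], and a closest-return argument in the style of Nowicki [19]. The response function in Section 5.4 is a network version of Tsujii's transversality sum [18].

## 3 Background

This section states the results on single maps that we use, and fixes the information-theoretic notation.

### 3.1 Quadratic maps

We write the logistic map as $f(x)=a-x^2$ with $1<a<2$, so that the turning point is $0$. Set
$$b_k=f^k(0),\qquad Q_k=\prod_{l=1}^k(-2b_l),\qquad Q_0=1 .$$
The invariant interval $[b_2,b_1]$ is the *core*. Fix $I=[-\bar a,\bar a]$, where $\bar a\in(a,2)$ is so close to $a$ that $f$ maps $I$ into its interior. Every point of $I$ reaches the core in a bounded number of steps.

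**Definition 1 (Typical map).** The map $f$ is *typical* if it is topologically mixing on its core and, for some $c>0$ and $\lambda>1$,
$$|Q_k|\ge c\lambda^k\quad\text{and}\quad |b_k|\ge ck^{-2}\qquad(k\ge1).$$

The mixing parameters have positive Lebesgue measure [16, 21], and almost all of them are typical by the theorems of Avila and Moreira [20]. A typical map has the following properties, for suitable constants $C,c>0$ and $\lambda>1$.

- **(F1)** A periodic point of period $p$ satisfies $|(f^p)'|\ge\lambda^p$ [22].
- **(F2)** If $x\in I$ and $|f^m(x)|\ge r>0$ for $m<n$, then $|(f^n)'(x)|\ge c\lambda^n$. Here $c$ and $\lambda$ depend on $r$ (Mañé's theorem, see [23]).
- **(F3)** There is an invariant probability measure $\mu$ on the core, whose density lies in $L^{3/2}$ [24] and is bounded below on the core by a positive constant [25].
- **(F4)** If $p$ is a probability density of bounded variation on $I$, its image under $f^n$ is within $C\lambda^{-n}\|p\|_{BV}$ of $\mu$ in total variation. Under $\mu$, correlations between functions of bounded variation decay exponentially [26].

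We also use the *minimum principle* [23]: on a compact interval containing no critical point of $f^n$, the function $|(f^n)'|$ is smallest at an endpoint.

### 3.2 The kneading order

Let $y,y'\in\{-1,1\}^n$ first differ at position $k$. We write
$$y\succ y'\quad\text{if}\quad y_k=\prod_{l<k}(-y_l).$$
This is a total order. For a single unperturbed map, it orders the sign sequences of orbits in the same way as their initial points [27].

### 3.3 Information theoretic measures

Write $\mathrm{TV}(p,q)=\sup_E|p(E)-q(E)|$, and let $H$ denote entropy in bits. The *Jensen–Shannon divergence* is $\mathrm{JS}(p,q)=H(\frac{p+q}2)-\frac12H(p)-\frac12H(q)$. By Pinsker's inequality and [28],
$$\tfrac12\mathrm{TV}(p,q)^2\le \mathrm{JS}(p,q)\le \mathrm{TV}(p,q).\tag{1}$$

Let $\Pi_G(i)$ be the parents of vertex $i$ in a graph $G$. The *collective transfer entropy* $T_{\Pi_G(i)\to i}$ is the mutual information between the next observation of $i$ and the delay vectors of its parents, given its own delay vector. For binary data $D$ and embedding dimensions $\kappa^i$, the BIC of [1] is, up to a term independent of $G$,
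$$g_{\rm BIC}(G:D)=N\sum_i\hat T_{\Pi_G(i)\to i}-\frac{\log N}{2}\sum_i2^{\kappa^i+\sum_{j\in\Pi_G(i)}\kappa^j}.\tag{2}$$
The hat indicates that empirical frequencies are used.

## 4 Representing weakly coupled maps as GDSs

Fix typical maps $f_1,\dots,f_M$. Let $F$ be their product, $\mathcal X$ the product of their cores, $\mathcal M=\prod_iI_i$ and $\boldsymbol\mu=\prod_i\mu_i$.

**Definition 2 (Weakly coupled GDS).** Let $G$ be a directed graph on $\{1,\dots,M\}$ without self-loops. The state $\boldsymbol x_n=\langle x^i_n\rangle$ evolves by
$$x^i_{n+1}=f_i(x^i_n)+\varepsilon\big(\phi^i(\boldsymbol x_n)+\upsilon^i_n\big),\tag{3}$$
where:

- each $\phi^i$ is a $C^2$ function of $x^i$ and $\langle x^j\rangle_{j\in\Pi_G(i)}$;
- $\boldsymbol x_0$ has a Lipschitz density $p_0$ on $\mathbb R^M$ that vanishes outside $\mathcal X$; and
- the hidden inputs $\upsilon^i_n\in[-1,1]$ are independent of $\boldsymbol x_0$ and otherwise arbitrary.

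The coupling is *pairwise* if
$$\phi^i(\boldsymbol x)=\alpha^i(x^i)+\sum_{j\in\Pi_G(i)}\beta^{ij}(x^i)\gamma^{ij}(x^j),$$
with $C^2$ functions such that $\beta^{ij}(0)\ne0$ and $\gamma^{ij}$ is not constant on the core of $f_j$.

Diffusive coupling [3] and the ecological coupling of [5] are both pairwise. The inputs may be zero, may be dynamical noise, or may come from a hidden driver shared by several subsystems.

The dataset is $D=(\boldsymbol y_0,\dots,\boldsymbol y_{N-1})$, with $N$ even. We use two descriptions of the sensors.

**Definition 3 (Sensors).** The observations are *$\sigma$-accurate bits* if $y^i_n\in\{-1,1\}$ equals the sign of $x^i_n$ whenever $|x^i_n|>\sigma$. The remaining bits are arbitrary.

The sensors are *regular* if, given the orbit, the $y^i_n$ are independent with laws $\psi^i(x^i_n)$ such that
$$\mathrm{TV}\big(\psi^i(x),\psi^i(x')\big)\le C|\log(x/x')|\qquad\text{whenever }xx'>0 .$$

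The reading $\operatorname{sign}(x+e)$, with $e$ uniform on $[-\sigma,\sigma]$, is both $\sigma$-accurate and regular, with $C=1/2$ for every $\sigma\ge0$. A Lipschitz measurement function with Gaussian noise of fixed variance is also regular.

Throughout, $\varepsilon$ is sufficiently small and we condition on the inputs. Constants $C,c>0$ and $\lambda>1$ may change from line to line. They may depend on the maps, on $\phi$, on $p_0$ and on the constant in Definition 3, but never on $\varepsilon$, on time or on the inputs. We set
$$\ell=\log(1/\varepsilon),\qquad L=\lceil C_0\ell\rceil,\qquad d_n=\min_i|x^i_n|,$$
where $C_0$ is a sufficiently large constant. Vectors carry the maximum norm.

## 5 Learning weakly coupled GDSs from data

We first show that perturbed orbits remain expanding (Sec. 5.1), and deduce that the network forgets its past (Sec. 5.2). These facts give the impossibility result (Sec. 5.3) and the score that matches it (Sec. 5.4). We conclude by returning to the BIC (Sec. 5.5).

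### 5.1 Expansion along perturbed orbits

Fix a typical map $f$. A *pseudo-orbit* is a sequence in $I$ with $x_{m+1}=f(x_m)+\xi_m$ and $|\xi_m|\le C\varepsilon$. A finite pseudo-orbit may be continued with $\xi_m=0$. Write $P_{m,n}=\prod_{k=m}^{n-1}|2x_k|$.

**Lemma 1.** *Let $s\ge x_0^2+\varepsilon$, $p\ge0$ and $q=p^3\max_{k<p}s|Q_k|$, with $q=0$ if $p=0$. If $q$ is below a small constant, then $x_k/b_k$ and $P_{1,k+1}/|Q_k|$ lie in $[\frac12,2]$ for $1\le k\le p$, and*
$$x_{p+1}-b_{p+1}=Q_p\Big(-x_0^2+\sum_{k=0}^p\frac{\xi_k}{Q_k}+O(qs)\Big).$$

*Proof.* Put $\tilde Q_k=\prod_{l=1}^k(-b_l-x_l)$. Subtracting the recursions for $x_k$ and $b_k$ gives
$$x_{k+1}-b_{k+1}=\tilde Q_k\Big(-x_0^2+\sum_{l=0}^k\xi_l/\tilde Q_l\Big).$$
Suppose that $\tilde Q_l/Q_l\in[\frac12,2]$ for $l\le k$, where $k<p$. Then $|x_{k+1}-b_{k+1}|\le Cs|Q_k|\le Cq/p^3$, so $x_{k+1}/b_{k+1}=1+O(q/p)$. By induction, $\tilde Q_k/Q_k=1+O(q)$ for all $k\le p$, and the claims follow. ∎

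**Lemma 2.** *Let $n\ge1$, and suppose that a pseudo-orbit satisfies $|x_m|\ge\varepsilon^{2/3}$ for $m<n$. Then:*

*(a) $P_{0,n}\ge c\lambda^n\min_{m<n}|x_m|$;*

*(b) if $|x_n|\le\ell^{-3}$, then $P_{0,n}\ge c\lambda^n$ and $P_{1,n}\ge c\,\ell^{-4}/(x_0^2+\varepsilon)$.*

*Proof.* *Closest returns.* We claim that $|(f^n)'|\ge\lambda^n$ on the compact set
$$E_n=\{x\in\mathbb R:|f^n(x)|\le|f^m(x)|\text{ for all }m<n\}.$$
Since $0$ is not periodic, $f^n$ has no critical point in $E_n$. By the minimum principle, it suffices to consider an endpoint $x$ of a component. There $|f^n(x)|=|f^m(x)|$ for some $m<n$. Hence $x\in E_m$ (with $E_0=\mathbb R$), and $f^{m+1}(x)$ has period $n-m$. Its multiplier has modulus $\prod_{k=m}^{n-1}|2f^k(x)|$. The claim follows from (F1) by induction on $n$.

*Bound periods.* Fix a small $r_0>0$, and suppose that $\varepsilon^{2/3}\le|x_0|<r_0$. Put $s=x_0^2+\varepsilon\le2|x_0|^{3/2}$. Let $p$ be least with $s|Q_p|\ge\log^{-4}(1/s)$. Then $p\le C\log(1/s)\le C\ell$, and Lemma 1 applies with $q\le C/\log(1/s)$. Thus
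$$|x_k|\ge c\ell^{-2}\quad(1\le k\le p),\qquad P_{0,k+1}\ge|x_0||Q_k|\quad(0\le k\le p).\tag{4}$$
For $r_0$ small and $\lambda$ close to $1$, it follows that $P_{0,p+1}\ge cs^{-1/3}\log^{-4}(1/s)\ge2\lambda^{p+1}$. We call the indices $0,\dots,p$ a bound period.

*Free stretches.* Suppose that $|x_m|\ge r_0$ for $m<n$. By (F2) and continuity, the product $P$ is at least $2$ over every block of some fixed length. Hence $P_{0,n}\ge c\lambda^n$.

If also $|x_n|<r_0$, then $P_{0,n}\ge\lambda^n/2$. For large $n$, this follows from the last bound after decreasing $\lambda$. For bounded $n$, it follows by compactness from the closest-return estimate, since any limit as $\varepsilon\to0$ is a true orbit starting in $E_n$.

*Concatenation.* Divide $\{0,\dots,n-1\}$ into alternating free stretches (possibly empty) and bound periods. A free stretch and the complete bound period after it contribute at least $\lambda$ per step. What remains is a free stretch, possibly followed by an incomplete bound period. Now (4) gives (a).

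If $|x_n|\le\ell^{-3}$, then (4) rules out an incomplete period, so $P_{0,n}\ge c\lambda^n$. The same bound applies from any starting index, which proves the last claim when $|x_0|\ge r_0$. Otherwise $n\ge p+1$, and $P_{1,n}=P_{1,p+1}P_{p+1,n}\ge c|Q_p|\ge c\ell^{-4}/s$. ∎

### 5.2 The distribution of the hidden state

To compare the network with the uncoupled system, we introduce strengths $\theta_m\in[0,1]$ and consider
$$\boldsymbol x_{m+1}=F(\boldsymbol x_m)+\varepsilon\theta_m\big(\phi(\boldsymbol x_m)+\boldsymbol\upsilon_m\big).\tag{5}$$
These maps preserve $\mathcal M$. All estimates in this subsection hold uniformly in $(\theta_m)$. We also fix a cut-off $h\in[\varepsilon^{0.51},\varepsilon^{0.49}]$, and take $h=\varepsilon^{0.51}$ unless stated otherwise.

Consider a $C^1$ one-parameter family of orbits $\boldsymbol x_0,\dots,\boldsymbol x_n$ of (5) in $\mathcal M$, with $n\ge 1$ and $d_m\ge h/4$ for $m<n$. The strengths may vary with the parameter, and a dot denotes the derivative. Let $J=|\det\partial\boldsymbol x_n/\partial\boldsymbol x_0|$ and
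$$\Lambda=\sum_{m<n}\bigg(\sum_i\frac{|\dot x^i_m|}{|x^i_m|}+\varepsilon\,\frac{\|\dot{\boldsymbol x}_m\|+|\dot\theta_m|}{d_m^2}\bigg).$$

**Lemma 3.** *We have $|\dot J|\le C\Lambda J$. Moreover:*

*(a) if $\dot\theta=0$ and $\|\dot{\boldsymbol x}_n\|\le1$, then $\|\dot{\boldsymbol x}_m\|\le C\lambda^{-(n-m)/2}/h$ and $\Lambda\le\varepsilon^{-2}$;*

*(b) if $\dot\theta=0$, $\dot{\boldsymbol x}_n$ is the $i$th unit vector and $|x^i_n|\le\ell^{-3}$, then $\Lambda\le\varepsilon^{-0.03}$;*

*(c) if $\dot{\boldsymbol x}_n=0$ and all $|\dot\theta_m|\le1$, then $\|\dot{\boldsymbol x}_m\|\le C\varepsilon\sum_{k=m}^{n-1}\lambda^{m-k}/d_k$. For any $m_0$, the terms of $\Lambda$ with $m\ge m_0$ total at most $C\varepsilon\sum_{m=m_0}^{n-1}d_m^{-2}$.*

*Proof.* The derivative of one step is $\operatorname{diag}(-2x^i_m)+O(\varepsilon)$, with inverse $\operatorname{diag}(-1/(2x^i_m))+O(\varepsilon/d_m^2)$. Jacobi's formula for the derivative of a determinant gives the first claim.

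Differentiate (5) and solve backwards in each coordinate:
$$|\dot x^j_m|\le\frac{|\dot x^j_n|}{P^j_{m,n}}+C\varepsilon\sum_{k=m}^{n-1}\frac{\|\dot{\boldsymbol x}_k\|+|\dot\theta_k|}{P^j_{m,k+1}}.\tag{6}$$
By Lemma 2(a), $1/P^j_{m,k+1}\le C\lambda^{m-k}/h$. Put $V=\max_m\lambda^{(n-m)/2}\|\dot{\boldsymbol x}_m\|$.

(a) From (6), $V\le C/h+C(\varepsilon/h)V$. Hence $V\le C/h$ and $\Lambda\le C/h^2$.

(b) Lemma 2(b) now gives $V\le C+C(\varepsilon/h)V$, so $V\le C$. Substituting in (6),
$$\Lambda\le\sum_{m<n}\frac1{|x^i_m|P^i_{m,n}}+\frac{C\varepsilon}{h^2}.$$
The denominator equals $2(x^i_m)^2P^i_{m+1,n}$. By the two bounds of Lemma 2(b), it is at least $c\ell^{-4}\varepsilon^{0.02}$ and at least $ch\lambda^{n-m}$. Therefore $\Lambda\le C\ell^5\varepsilon^{-0.02}$.

(c) Taking the maximum over $m$ in (6) shows that $\|\dot{\boldsymbol x}_m\|\le C\varepsilon/h\le1$. Now insert $1/P^j_{m,k+1}\le C\lambda^{m-k}\sum_{l=m}^k1/d_l$ in (6) to obtain the first bound. The second follows from $2/(d_md_k)\le d_m^{-2}+d_k^{-2}$. ∎

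We discard orbits that come too close to a turning point. Let $\chi(u)$ be $0$ for $|u|\le\frac12$, $1$ for $|u|\ge1$, and linear in between. Define
$$w_n=\prod_{m<n}\prod_i\chi(x^i_m/h),\qquad\Omega_n=\{\boldsymbol x_0\in\mathcal X:d_m\ge h/2\text{ for }m<n\}.$$
Let $B$ be an event determined by the signs of the states before time $n$. Let $p_{n,B}$ be the density of the measure $E\mapsto\mathbb E[w_n1_B;\boldsymbol x_n\in E]$.

This density is the sum of $p_0w_n1_B/J$ over the orbits ending at a given point. On the compact set $\Omega_n$, the map $\boldsymbol x_0\mapsto\boldsymbol x_n$ is a local diffeomorphism and $1_B$ is locally constant. Off $\Omega_n$ we have $p_0w_n=0$. Hence $p_{n,B}$ is locally a finite sum of Lipschitz functions of the endpoint and the strengths. For a derivative $\partial$ in either, differentiating each term and changing variables gives
$$\int_E|\partial p_{n,B}|\le C\int_{\Omega_n\cap B\cap\{\boldsymbol x_n\in E\}}\Lambda\,d\boldsymbol x_0.\tag{7}$$

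**Lemma 4.** *For all $i$, $n$ and $B$:*

*(a) $\operatorname{vol}(\Omega_n\cap\{|x^i_n|\le r\})\le C\varepsilon^{-0.03}r$ for $r>0$;*

*(b) $\int_{|x^i|\le r}|\partial_ip_{n,B}|\le C\varepsilon^{-0.06}r$ for $r\le\ell^{-3}$;*

*(c) $cr\le\mu_i[-r,r]\le Cr$ for $0<r\le1$.*

*Proof.* Parts (a) and (b) are immediate for $n=0$, so let $n\ge1$.

(a) Replace $h$ by $h/2$, and $p_0$ by a nonnegative Lipschitz function that equals $1$ on $\mathcal X$ and has compact support in the interior of $\mathcal M$. The new weighted initial density is $1$ on $\Omega_n$. Inequality (7) holds with the correspondingly larger domain, on which Lemma 3 still applies.

By Lemma 3(b), the $i$th marginal of the new density at time $n$ has variation at most $C\varepsilon^{-0.03}$ on $[-\ell^{-3},\ell^{-3}]$. Its integral is at most $C$, so it is bounded there by $C\varepsilon^{-0.03}$. For $r>\ell^{-3}$ the claim is trivial.

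(b) Combine (7), Lemma 3(b) and part (a).

(c) The lower bound is (F3). For the upper bound, apply (b) to the single map $f_i$ with $\theta=0$ and $n=L$, treating $\varepsilon$ as a free parameter. By (F3), the weight removes mass at most $CL\mu_i[-h,h]\le CLh^{1/3}$. With (F4), the weighted density is therefore within $\varepsilon^{0.16}$ of that of $\mu_i$ in $L^1$.

Put $R=\varepsilon^{0.07}$ and $q(r)=\mu_i[-r,r]/2r$. By (b), the weighted density oscillates by at most $C\varepsilon^{0.01}$ on $[-R,R]$. Hence
$$|q(r)-q(R)|\le CR^{1/7}\qquad(R^2\le r\le R).$$
This holds for every small $R$. Iterating along $R,R^2,R^4,\dots$ shows that $q$ is bounded. ∎

Set $\rho_i=\mu_i[-\varepsilon^{1/4},\varepsilon^{1/4}]/(2\varepsilon^{1/4})$, so that $c\le\rho_i\le C$. The next lemma replaces a mixing theorem for the network. Its second part remains accurate for events of probability $\sqrt\varepsilon$.

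**Lemma 5.** *Let $n\ge3L$, and let $B$ be determined by the signs before time $n-2L$.*

*(a) Consider the joint law of $\boldsymbol x_n$ and the signs at times $n-L,\dots,n-1$, under the measure $w_n1_B\,\mathbb P$. In total variation, it is within $\varepsilon^{0.45}$ of $\mathbb E[w_n1_B]$ times the corresponding law for $F$ started from $\boldsymbol\mu$.*

*(b) If $E\subset\{|x^i|\le r\}$ is a Borel set and $r\le\varepsilon^{1/4}$, then*
$$\mathbb E[w_n1_B;\boldsymbol x_n\in E]=\mathbb E[w_n1_B]\,\rho_i\int_Edx^i\prod_{j\ne i}d\mu_j+O(r\varepsilon^{0.19}).$$

*(c) $\mathbb Ew_n-\mathbb Ew_{n+1}\le Ch(\mathbb Ew_n+\varepsilon^{0.19})$, and $\mathbb Ew_{3L}\ge1-\varepsilon^{0.45}$.*

*Proof.* (a) Reduce the last $2L$ strengths linearly to zero, keeping the endpoint fixed. By Lemma 3(a) at time $n-2L$, the terms of $\Lambda$ with $m<n-3L$ total at most $C\lambda^{-L/2}h^{-2}\le\varepsilon$. Lemma 3(c) bounds the others. Sum (7) over the sign patterns at the last $L$ times, and use Lemma 4(a). The law changes by at most
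$$C\varepsilon+C\varepsilon\sum_{m=n-3L}^{n-1}\sup_\theta\int_{\Omega_{m+1}}d_m^{-2}\,d\boldsymbol x_0\le CL\varepsilon^{0.97}/h\le CL\varepsilon^{0.46}.$$
Next remove from $w_n$ the factors at the last $2L$ times. By Lemma 4(a), this costs at most $CL\varepsilon^{-0.03}h\le CL\varepsilon^{0.46}$.

We are left with the uncoupled evolution of $p_{n-2L,B}$. By (7) and Lemma 3(a), the gradient of this density has $L^1$ norm at most $C\varepsilon^{-2}$. By Poincaré's inequality, averaging it over boxes with sides of order $\varepsilon^3$ changes it by $O(\varepsilon)$ in $L^1$. The uniform law on a box is a product, and (F4) brings it within $\varepsilon$ of $\boldsymbol\mu$ in $L$ steps.

The law in question is thus within $CL\varepsilon^{0.46}$ of a multiple of the stationary uncoupled law. Comparing total masses identifies the multiple.

(b) Let $\bar p$ be the average of $p_{n,B}$ over $|x^i|\le\varepsilon^{1/4}$, as a function of the other coordinates. By (a), it is within $C\varepsilon^{0.2}$ in $L^1$ of the density of $\mathbb E[w_n1_B]\rho_i\prod_{j\ne i}\mu_j$. By Lemma 4(b), the function $\sup_{|x^i|\le\varepsilon^{1/4}}|p_{n,B}-\bar p|$ has integral at most $C\varepsilon^{0.19}$ over the other coordinates. Integrating over $E$ gives the claim.

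(c) We have $w_n-w_{n+1}\le w_n1\{d_n\le h\}$. Apply (b) for $n\ge3L$, and Lemma 4(a) at earlier times. ∎

### 5.3 Coupling that no score can detect

Let $\mathbb P_\varepsilon$ be the law of the dataset under (3), and $\mathbb P_0$ its law when $\varepsilon=0$.

**Theorem 1.** *For a weakly coupled GDS with regular sensors,*
$$\mathrm{TV}(\mathbb P_\varepsilon,\mathbb P_0)\le CN\sqrt\varepsilon .$$
*If $N\sqrt\varepsilon$ stays bounded as $\varepsilon\to0$, then $\limsup\mathrm{TV}(\mathbb P_\varepsilon,\mathbb P_0)<1$.*

*Proof.* Fix a large constant $A_0$. Let $\Gamma$ be the set of $\boldsymbol x_0\in\mathcal X$ whose uncoupled orbit has $d_m\ge A_0\sqrt\varepsilon$ for all $m<N$. For this orbit put $Z=\varepsilon\sum_{m<N}d_m^{-2}$.

Given $\boldsymbol x_0\in\Gamma$, raise all strengths from $0$ to $1$ while keeping $\boldsymbol x_N$ fixed. The implicit function theorem continues the orbit uniquely as long as each coordinate before time $N$ retains half of its original modulus. During this continuation, Lemma 3(c) gives
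$$\|\dot{\boldsymbol x}_m\|\le C\sqrt\varepsilon/A_0\le Cd_m/A_0^2,\qquad\Lambda\le CZ .$$
For large $A_0$, the continuation therefore reaches an orbit $(\boldsymbol x'_m)$ of (3).

The map $\Phi:\boldsymbol x_0\mapsto\boldsymbol x_0'$ is injective, since the deformation can be reversed. Its Jacobian is the ratio of the two values of $J$, and is at least $e^{-CZ}$. Also $p_0(\boldsymbol x_0')\ge p_0(\boldsymbol x_0)-C\sqrt\varepsilon$.

The numbers $|\log(x'^i_m/x^i_m)|$ are each at most $C/A_0^2$, and they total at most $CZ$. By regularity, the observations of the two orbits can be coupled so that they all agree with probability at least $e^{-CZ}$. Pairing initial states through $\Phi$, we obtain
$$1-\mathrm{TV}(\mathbb P_\varepsilon,\mathbb P_0)\ge\mathbb E[e^{-CZ};\Gamma]-C\sqrt\varepsilon.\tag{8}$$

By (F3), the initial law is at most $C\boldsymbol\mu$. Invariance of $\boldsymbol\mu$ and Lemma 4(c) give
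$$\mathbb P(\Gamma^c)\le CN\sqrt\varepsilon,\qquad\mathbb E[Z;\Gamma]\le CN\varepsilon\sum_i\int_{|u|\ge\sqrt\varepsilon}u^{-2}d\mu_i\le CN\sqrt\varepsilon .$$
With (8), this proves the first claim.

Now let $N\sqrt\varepsilon$ be bounded. Iterating Lemma 5(c) with $\theta=0$ and $h=2A_0\sqrt\varepsilon$ gives
$$\mathbb P(\Gamma)\ge\mathbb Ew_N\ge(1-Ch)^N-o(1)\ge c.$$
By Markov's inequality, $Z$ is bounded by a constant on a subset of $\Gamma$ of probability at least $c/2$. Hence the right side of (8) is bounded away from zero. ∎

### 5.4 Deriving the score

Choose an integer $K$ and put $\kappa=\lfloor\frac18\log_2K\rfloor$. The score is computed as follows.

1. For each subsystem $i$, sort the words $(y^i_{n+1},\dots,y^i_{n+N/2})$, $0\le n<N/2$, in the kneading order. Call the $K$ times with the largest words the *peak times* of $i$. Ties are broken arbitrarily.
2. For $j\ne i$, let $\hat p_{ij}$ be the empirical distribution of $(y^j_n,\dots,y^j_{n+\kappa-1})$ over the peak times of $i$. Let $\hat p_j$ be its empirical distribution over all $n<N/2$.
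3. Give a candidate graph $G'$ with edge set $\mathcal E'$ the score
$$g(G':D)=\sum_i\sum_{j\in\Pi_{G'}(i)}\mathrm{JS}(\hat p_{ij},\hat p_j)-K^{-1/4}|\mathcal E'|.\tag{9}$$

The score is a sum over edges, so its global maximum is found by thresholding each pair.

Write $\omega=N\sqrt\varepsilon$. In this subsection the observations are $\sigma$-accurate bits, and $\varepsilon\to0$ with
$$K\to\infty,\qquad K\le\omega\le\varepsilon^{-\delta},\qquad\sigma\le\omega^{-2}\ell^{-4}.\tag{10}$$
The constant $\delta\in(0,0.005]$ depends only on the maps, and is chosen in Lemma 6.

Fix a subsystem $i$, and let $b_k,Q_k$ refer to $f_i$. Let $\boldsymbol x^\circ$ denote $\boldsymbol x$ with its $i$th coordinate replaced by $0$. Define the *response* $\Psi$ and the *height* $z_n$ by
$$\Psi(\boldsymbol x)=\sum_{k\ge0}\frac{\phi^i(F^k\boldsymbol x^\circ)}{Q_k},\qquad\zeta_n=\sum_{k\ge0}\frac{\upsilon^i_{n+k}}{Q_k},\qquad z_n=\Psi(\boldsymbol x_n)+\zeta_n-\frac{(x^i_n)^2}{\varepsilon}.$$
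Both $\Psi$ and $\zeta_n$ are bounded. The function $\Psi$ is continuous and depends only on the states of the parents of $i$. Fix a constant $A$ so large that $\rho_i(\Psi+\zeta_n+A-1)^{1/2}\ge1$ always.

A *segment at time $n$* is any orbit $\boldsymbol x_n,\dots,\boldsymbol x_{n+L}$ of (3) in $\mathcal M$ with $d_m\ge h/2$ throughout. Its height is $z_n$, and its word is $(y^i_{n+1},\dots,y^i_{n+L})$. The next lemma shows that sorting words sorts heights, despite the continuing perturbation and the misread bits.

**Lemma 6.** *There are $\delta>0$ and $C_1$ such that the following holds with $\eta=C_1\omega^{-2}$. If two segments, at any two times, have heights $z\ge-A$ and $z'\le z-\eta$, then their words satisfy $y\succ y'$.*

*Proof.* Index both segments from $0$. Write $x_k,x'_k$ for their $i$th coordinates, and put $\Delta_k=x_k-x'_k$ and $s=x_0^2+x_0'^2+\varepsilon$.

Since $z\ge-A$, we have $x_0^2\le C\varepsilon$. If $x_0'^2/\varepsilon$ exceeds a large constant, then $\varepsilon(z-z')\ge s/2$. Otherwise $s\le C\varepsilon$. In both cases,
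$$\varepsilon(z-z')\ge c\eta s .$$

Let $p\ge0$ be least with $s|Q_p|\ge\varepsilon^{1/3}$. Then $p\le C\ell<L$, and Lemma 1 applies to both segments with $q\le\varepsilon^{1/4}$. In particular, $|x_k|$ and $|x'_k|$ exceed $\sigma$ for $1\le k\le p$, and both words begin with the signs of $b_1,\dots,b_p$.

We claim that, for each segment and for small enough $\delta$,
$$\sum_{k=0}^p\xi_k/Q_k=\varepsilon\big(\Psi(\boldsymbol x_0)+\zeta_0\big)+O(s\varepsilon^{2\delta}).$$
If $s\ge\varepsilon^{0.9}$, this holds because both expressions are $O(\varepsilon)$. Otherwise $p\ge c\ell$, as $|Q_p|\le4^p$. Moreover $\|\boldsymbol x_k-F^k\boldsymbol x_0^\circ\|\le C4^k\varepsilon^{0.45}$. The error is therefore at most
$$C\varepsilon\Big(\lambda^{-p}+\sum_k\lambda^{-k}\min(1,4^k\varepsilon^{0.45})\Big)\le C\varepsilon^{1+2\delta}.$$
This proves the claim and fixes $\delta$. Since $\eta\ge C_1\varepsilon^{2\delta}$, Lemma 1 now gives, for large $C_1$,
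$$\Delta_{p+1}/Q_p\ge c\eta s,\qquad|\Delta_{p+1}|\ge\varepsilon^{0.35}.\tag{11}$$

Call an index $l$ *legible* if $\max(|x_l|,|x'_l|)>6\sigma$. At a legible index, two facts follow from $y_lx_l\ge-\sigma$ and $y'_lx'_l\ge-\sigma$.

- If $y_l\ne y'_l$, then $\Delta_l$ has the sign $y_l$.
- If $y_l=y'_l$, then $x_l+x'_l$ has the sign $y_l$, and $|x_l+x'_l|\ge2\sqrt{|x_lx'_l|}$.

For points of equal sign, the last bound is the inequality of the means. For points of opposite sign, one modulus is at least six times the other, which also implies it.

Let $k$ be the first index in $(p,L)$ that is illegible or has $y_k\ne y'_k$. Put $k=L$ if there is none. We have $\Delta_{l+1}=-(x_l+x'_l)\Delta_l+O(\varepsilon)$. By the second fact and Lemma 2(a), the partial products of $|x_l+x'_l|$ from $l=p+1$ are at least $ch\lambda^{m}$ after $m$ factors, up to index $k-1$. Hence
$$\Delta_k=\big(\Delta_{p+1}+O(\varepsilon/h)\big)\prod_{l=p+1}^{k-1}(-x_l-x'_l).$$
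By (11), the error $O(\varepsilon^{0.49})$ is negligible. Therefore
$$\operatorname{sign}\Delta_k=\prod_{l=1}^{k-1}(-y_l),\qquad|\Delta_k|\ge c\eta s\sqrt{P_{1,k}P'_{1,k}}.\tag{12}$$

If $k=L$, then (12) and Lemma 2(a) give $|\Delta_k|>4$, which is impossible. If $k$ is illegible, then Lemma 2(b) applies to both segments and gives $|\Delta_k|\ge c\eta\ell^{-4}$. For large $C_1$ this exceeds $12\sigma$, which is also impossible. So $k$ is legible and $y_k\ne y'_k$. The first fact and (12) show that $y\succ y'$. ∎

To count the times of large height, we regard $w_n$ as a survival probability. Introduce a random time $\tau$ with $\mathbb P(\tau\ge n\mid\text{orbit and data})=w_n$. By Lemma 5(c),
$$\mathbb P(\tau<N)\le\varepsilon^{0.45}+CNh\to0.\tag{13}$$
Let $\mathcal F_n$ be generated by $\min(\tau,n)$ and the true signs before time $n$. On $\{\tau\ge n\}$, every event of $\mathcal F_{n-2L}$ coincides with an event $B$ allowed in Lemma 5.

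We use the following inequality. Let $W_n$ be bounded and $\mathcal F_{n+2L}$-measurable, for $n$ in an interval starting at $3L$. Let $Y_b$ be the sums of $W_n$ over successive blocks of $L$ times. Then
$$\mathbb E\Big|\sum_nW_n\Big|\le\sum_n\mathbb E\big|\mathbb E[W_n\mid\mathcal F_{n-2L}]\big|+C\Big(\sum_b\mathbb EY_b^2\Big)^{1/2}.\tag{14}$$
Indeed, if block $b$ starts at $n_b$, then the variables $Y_b-\mathbb E[Y_b\mid\mathcal F_{n_b-2L}]$ are orthogonal whenever their indices differ by at least five.

Fix $j\ne i$. For $v\in\{-1,1\}^\kappa$, let $[v]$ be the set of points whose orbit under $f_j$ begins with the signs $v$. Define
$$S(t,v)=\#\{n<N/2:z_n\ge t,\ (y^j_n,\dots,y^j_{n+\kappa-1})=v\},$$
$$\bar S(t,v)=\sum_{n<N/2}\pi_n,\qquad\pi_n=2\rho_i\sqrt\varepsilon\int_{x^j\in[v]}(\Psi+\zeta_n-t)_+^{1/2}\,d\boldsymbol\mu .$$
Write $S(t)$ and $\bar S(t)$ for the sums over $v$.

**Lemma 7.** *For $t\ge-A$ and every $v$,*
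$$\mathbb E\big[|S(t,v)-\bar S(t,v)|;\tau\ge N\big]\le C\sqrt{\bar S(t)+1}.$$

*Proof.* If $z_n>t-\eta$, then $|x^i_n|\le C\sqrt\varepsilon$. By Lemma 4(a), the times $n<3L$ therefore contribute $o(1)$. For $n\ge3L$, let $U_n$ indicate the event $\{\tau\ge n,\ z_n\ge t,\ x^j_n\in[v]\}$.

We approximate $U_n$ by an indicator $U'_n$ that is $\mathcal F_{n+2L}$-measurable. Put $U'_n=1$ when all of the following hold:

- $\tau>n+L$;
- the true signs of subsystem $j$ from time $n$ begin with $v$;
- the true signs of subsystem $i$ at times $n+1,\dots,n+L$ agree with those of some segment at time $n$ of height at least $t$.

By Lemma 6, $U'_n=1$ implies $z_n>t-\eta$. Also $|x^j_{n+k}-f_j^k(x^j_n)|<\sqrt\varepsilon$ for $k<\kappa$. Hence $U_n=U'_n$, and on $\{\tau\ge N\}$ both equal the $n$th summand of $S(t,v)$, unless $\tau\ge n$ and one of the following occurs:

- $\tau\le n+L$;
- $t-\eta<z_n<t$;
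- $z_n\ge t$ and $|f_j^k(x^j_n)|\le\sigma+\sqrt\varepsilon$ for some $k<\kappa$.

By Lemmas 4(c) and 5 and by (10), these exceptions have probability at most
$$CLh+C\sqrt\varepsilon\big(\sqrt\eta+\kappa(\sigma+\sqrt\varepsilon)+\varepsilon^{0.19}\big)\le C/N .$$

Put $W_n=U'_n-\pi_n1\{\tau\ge n\}$. Lemma 5(b), applied to $U_n$, now gives $|\mathbb E[W_n1_B]|\le C/N$ for every $B\in\mathcal F_{n-2L}$. The first sum in (14) is thus $O(1)$, and $\mathbb EU'_n\le\pi_n+C/N$.

If $U'_n=1$, then $|x^i_{n+k}-b_k|\le C4^k\varepsilon$ for $k\ge1$. So $|x^i_{n+k}|\ge c\ell^{-2}$, and hence $U'_{n+k}=0$, for $1\le k\le c\ell$. A block therefore contains a bounded number of times with $U'_n=1$. The sum of the $\pi_n$ over a block is also bounded. Consequently
$$\sum_b\mathbb EY_b^2\le C\sum_n(\mathbb EU'_n+\pi_n)\le C(\bar S(t)+1),$$
and (14) completes the proof. ∎

It remains to show that every parent is biased at the peak times. No genericity assumption on the coupling is needed.

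**Lemma 8.** *Let $t\ge-A$ and $\bar S(t)>0$, and put $\bar p(v)=\bar S(t,v)/\bar S(t)$. If $j\notin\Pi_G(i)$, then $\bar p(v)=\mu_j[v]$ for all $v$. If the coupling is pairwise and $j\in\Pi_G(i)$, then $\mathrm{TV}(\bar p,\mu_j[\cdot])\ge c$ for all large $\kappa$.*

*Proof.* In the first case, $\Psi$ does not depend on $x^j$ and $\boldsymbol\mu$ is a product, which gives the claim. In the second case,
$$\Psi=\text{const}+\sum_{l\in\Pi_G(i)}\Psi_l(x^l),\qquad\Psi_j=\sum_{k\ge0}\frac{\beta^{ij}(b_k)}{Q_k}\,\gamma^{ij}\circ f_j^k .$$

We first show that $\Psi_j$ is not constant on the core. Let $\varsigma$ be the spectral measure of the centred stationary sequence $\gamma^{ij}\circ f_j^k$ under $\mu_j$. It is nonzero by (F3), and it has no atoms by (F4) and Wiener's lemma. The variance of $\Psi_j$ is $\int|\Theta|^2d\varsigma$, where $\Theta(z)=\sum_k\beta^{ij}(b_k)z^k/Q_k$. This function is analytic beyond the unit circle, and $\Theta(0)=\beta^{ij}(0)\ne0$. It has finitely many zeros on the circle, so the variance is positive.

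For $u<\max_{\mathcal X}\Psi$, let $\nu_u$ be the probability measure proportional to $(\Psi-u)_+^{1/2}\boldsymbol\mu$. Set
$$e(u)=\int\Psi_j\,d\nu_u-\int\Psi_j\,d\boldsymbol\mu .$$
The conditional mean of $(\Psi-u)_+^{1/2}$ given $x^j$ is a continuous nondecreasing function of $\Psi_j(x^j)$. It is strictly larger at $\max\Psi_j$ than at $\min\Psi_j$, because the other $\Psi_l$ are near their maxima with positive probability. Its covariance with $\Psi_j$ is therefore positive, so $e(u)>0$.

The function $e$ is continuous. As $u\uparrow\max\Psi$, it tends to $\max\Psi_j-\int\Psi_j\,d\mu_j>0$. Hence $e(u)\ge c$ when $u$ is bounded below.

Now $\bar p$ is the law of the first $\kappa$ signs of the orbit of $x^j$, under a mixture of the measures $\nu_{t-\zeta_n}$. This mixture raises the mean of $\Psi_j$ by at least $c$.

The sets $[v]$ meet the core in intervals, whose lengths tend to zero uniformly as $\kappa\to\infty$. Otherwise some open interval would have no image containing $0$, contrary to mixing. Thus, off a finite set, $\Psi_j$ is uniformly approximated by a function of the first $\kappa$ signs. The two laws of these signs must then differ by a fixed amount in total variation. ∎

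We can now prove the main theorem.

**Theorem 2.** *Consider a weakly coupled GDS on any directed graph $G$, observed through $\sigma$-accurate bits, and assume (10). With probability tending to one, uniformly in the hidden inputs and the bit errors, every maximiser of the score (9) is a subgraph of $G$. If the coupling is pairwise, then with probability tending to one $G$ is the unique maximiser.*

*Proof.* Fix $i\ne j$. The function $\bar S(t)$ is continuous and vanishes for large $t$. By the choice of $A$, we have $\bar S(1-A)\ge\omega\ge K$. So there is $t\ge1-A$ with
$$\bar S(t)=K-K^{2/3},\qquad\bar S(t-\eta)\le\bar S(t)+C\omega\sqrt\eta=\bar S(t)+O(1).$$
Apply Lemma 7 at $t$ and at $t-\eta$, and sum over the at most $K^{1/8}$ words. The expected total error is $O(K^{5/8})=o(K^{2/3})$. By Markov's inequality and (13), with probability tending to one,
$$\tau\ge N,\qquad S(t-\eta)<K,\qquad\sum_v|S(t,v)-\bar S(t,v)|\le K^{2/3}.$$

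On this event, consider a time of height at least $t$. By Lemma 6, its word can be equalled or exceeded only at times of height greater than $t-\eta$. There are fewer than $K$ of those, so it is a peak time. The times of height at least $t$ thus make up all but $2K^{2/3}$ of the peak times, and
$$\mathrm{TV}(\hat p_{ij},\bar p)\le CK^{-1/3}.$$

For the reference distribution, apply (14) to
$$W_n=1\{\tau\ge n+\kappa\}\big(1\{\text{the true signs of }j\text{ from time }n\text{ begin with }v\}-\mu_j[v]\big).$$
Lemma 5(a) at time $n+\kappa$, together with $|Y_b|\le L$, gives $\mathbb E|\sum W_n|\le C(N\varepsilon^{0.45}+\sqrt{NL})$. By Lemmas 4(c) and 5(a), the probability that $\tau\ge n$ and a bit at time $n\ge3L$ is misread is at most $C(\sigma+\varepsilon^{0.45})$. Therefore
$$\mathbb E\big[\mathrm{TV}(\hat p_j,\mu_j[\cdot]);\tau\ge N\big]\le C2^\kappa\big(\sqrt{L/N}+\kappa(\sigma+\varepsilon^{0.45})\big)=o(K^{-1/3}).$$

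Now use Lemma 8 and (1). With probability tending to one, $\mathrm{JS}(\hat p_{ij},\hat p_j)\le CK^{-1/3}$ if $j$ is not a parent of $i$. If $j$ is a parent and the coupling is pairwise, the divergence is at least a positive constant. The penalty $K^{-1/4}$ eventually lies strictly between these bounds. A union bound over the pairs completes the proof. ∎

With $K=\lceil\log N\rceil$, the score depends on the data alone, and Theorem 2 covers $\log N\le N\sqrt\varepsilon\le\varepsilon^{-\delta}$. If the value of $\varepsilon$ may be used to choose $K$ and to shorten the record, the two theorems meet.

**Corollary 1.** *Suppose that $G$ has an edge and the coupling is pairwise. Let the sensors report $\operatorname{sign}(x^i_n+e^i_n)$, with independent errors uniform on $[-\sigma,\sigma]$ and $0\le\sigma\le\ell^{-5}$. As $\varepsilon\to0$, there is a rule that returns $G$ under $\mathbb P_\varepsilon$ and the empty graph under $\mathbb P_0$, both with probability tending to one, if and only if $N^2\varepsilon\to\infty$. The rule can be chosen to depend only on $D$ and $\varepsilon$.*

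*Proof.* If $N\sqrt\varepsilon$ is bounded along a subsequence, Theorem 1 excludes such a rule. Otherwise, shorten the record so that $\omega\to\infty$ and $\omega\le\sqrt\ell$, and take $K=\lfloor\omega\rfloor$. Then (10) holds. Apply Theorem 2 to the network, and to the system with $\phi=0$ and $\upsilon=0$. ∎

### 5.5 The BIC and information transfer

Finally, we show that delay vectors of fixed length do not capture the information used above.

**Proposition 1.** *Let the observations be the exact signs, and let $1\le N\sqrt\varepsilon\le\varepsilon^{-\delta}$. For any fixed embedding dimensions and time delays, the criterion (2) selects the empty graph with probability tending to one.*

*Proof.* The criterion depends on the frequencies of joint sign words of some fixed length $k$. We first show that words of $\boldsymbol\mu$-probability zero do not occur when $\varepsilon$ is small.

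By induction in (3), the orbit stays within $C\varepsilon$ of $\mathcal X$. Suppose that a word $v$ of subsystem $i$ occurs for arbitrarily small $\varepsilon$. By compactness, some $u$ in the core has $v_lf_i^l(u)\ge0$ for $0\le l<k$. At most one of these iterates is zero, since $0$ is not periodic. If $f_i^l(u)=0$, then $u$ is interior to the core and $(f_i^l)'(u)\ne0$. In either case an interval of the core adjacent to $u$ produces $v$, so $\mu_i[v]>0$.

For any remaining joint word, let $W_n$ be its indicator at time $n$ minus its $\boldsymbol\mu$-probability, multiplied by $1\{\tau\ge n+k\}$. By Lemma 5(a), the first sum in (14) is at most $CN\varepsilon^{0.45}=o(\sqrt N)$. In the stationary uncoupled system, a block sum has variance $O(L)$ by (F4). Dropping the last $k$ terms of a block and using Lemma 5(a) and (c), we obtain
$$\mathbb EY_b^2\le CL+CL^2(\varepsilon^{0.45}+Lh)\le CL.$$
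By (13) and (14), all frequencies are within $O_{\mathbb P}(N^{-1/2})$ of their values under $\boldsymbol\mu$.

Each transfer entropy is a smooth nonnegative function of the positive frequencies, and it vanishes at the product law. It is therefore $O_{\mathbb P}(1/N)$. The likelihood term in (2) is bounded in probability, while any edge raises the penalty by at least $\frac12\log N$. ∎

## 6 Discussion and future work

We have identified the weakest coupling from which a network of typical logistic maps can be learned, and have given a score that reaches it. The required record length is of order $\varepsilon^{-1/2}$, where a regular model would need $\varepsilon^{-2}$. Acyclicity, which is central to the embedding argument of [1], plays no role.

The results bear on the choice of embedding dimension. Embedding theory ties the length of a delay vector to the dimension of the state space. For discretised data near the threshold, no fixed length allows the BIC to see the coupling. The evidence used by our score lies in rare words, whose length grows like $\log(1/\varepsilon)$. The direction of an edge can be read from an asymmetry: a long word of the child is paired with a short word of the parent at its start. Hidden inputs shift the heights but do not bias the other subsystems, and so they create no false edges.

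Our theorems are asymptotic, with a fixed number of subsystems. We have not optimised the constants, and empirical work is needed to find the record lengths at which the effect appears. Theorem 1 holds for sensors with a fixed noise level. Theorem 2 requires the sensor error to decrease like a power of $1/\log N$, and the dynamical noise to be no larger in order than the coupling. The threshold for a network under stronger noise remains open.

Two further questions follow from the proof. For a turning point of order $r$, the same mechanism suggests the threshold $\varepsilon\asymp N^{-r}$. For large sparse networks, each subsystem needs its own close passages, which suggests a record length of order $\varepsilon^{-1/2}\log M$. We state both as conjectures.
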